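# Memory Bounds for Minimizing Expected Intrusion Detection Time in Adversarial Patrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Defender patrols a directed graph. An Attacker who watches it chooses a target and a moment so as to maximize the expected time to detection, weighted by the target's cost. Klaška, Kučera, Musil, and Řehák proved that finite-memory strategies approach the optimal protection, but their theorem does not bound the memory. We show that on every graph with $n$ vertices, $C^{\kappa}n^3$ memory elements per vertex suffice for a factor $1+\varepsilon$. Here $C$ depends only on $\varepsilon$, and $\kappa$ counts only the targets whose cost is within a factor $C$ of the largest. We also show that polynomial memory always suffices for a factor $2$. In contrast, for some absolute constant $\varepsilon_0>0$ there are directed graphs on which a factor $1+\varepsilon_0$ requires $2^{n/\operatorname{polylog} n}$ memory elements, even if the memory is randomized and hidden from the Attacker.

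## 1 Introduction

In *adversarial patrolling*, a mobile Defender commits to a randomized strategy for visiting a set of targets. An Attacker learns the strategy, follows the Defender's movements, and strikes when the prospects are best. Some intrusions, such as a leak or a fire, do more harm the longer they go unnoticed. Klaška, Kučera, Musil, and Řehák [12] modeled this by defining the damage as the detection time multiplied by the cost of the target. The least expected damage that the Defender can guarantee is denoted by $\mathrm{Val}$.

An optimal strategy may consult the entire history. Synthesis algorithms therefore work with *regular* strategies, which keep finitely many memory elements at each vertex. The main theorem of [12] justifies this: the infimum of the values of regular strategies equals $\mathrm{Val}$. It does not say how many elements are needed, and current tools choose their number by hand or heuristically [13].

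We give upper and lower bounds on this number. The natural approach is to remember, for each target, a rounded promise about the expected time of the next visit. The resulting memory is exponential in the number of targets, and it also grows with the ratios between their costs. We show that promises to cheap targets need not be remembered at all, however many such targets there are and however their costs are spread. The key step is to let the Defender skip a heavy-tailed number of rounds of an optimal strategy. This makes it possible to restart the patrol frequently at almost no loss.

**Our contribution**, for patrolling graphs with $n$ vertices, $k$ targets, and edge set $E$, is the following.

- For every $\varepsilon>0$ there is a constant $C$ such that $C^\kappa n^3$ memory elements per vertex achieve $(1+\varepsilon)\mathrm{Val}$, where $\kappa$ is the number of targets of cost at least $\alpha_{\max}/C$ (Theorem 3.3). The bound does not depend on traversal times or on the ratio of the largest to the smallest cost. It implies the main theorem of [12].
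- On every graph, $6k^3|E|$ memory elements per vertex achieve $2\,\mathrm{Val}$ (Theorem 3.1).
- For some absolute $\varepsilon_0>0$, there are directed graphs on which $(1+\varepsilon_0)\mathrm{Val}$ requires $2^{n/\operatorname{polylog} n}$ memory elements (Theorem 4.3). Thus, for small fixed $\varepsilon$, the exponent $\kappa$ in the first result is optimal up to a polylogarithmic factor, and the factor $2$ in the second cannot be replaced by $1+\varepsilon$.

The upper bounds hold even when the Attacker sees the memory. They are existence results, and we do not claim that the strategies can be computed efficiently.

### 1.1 Related work

The closest work is [12], from which we take the model and the existence of an optimal strategy. For attacks of fixed duration, regular strategies are also sufficient in the limit [11], and Brázdil et al. [4] compute $\varepsilon$-optimal finite-memory strategies in exponential time. In that model, Ho and Ouaknine [7] proved that deciding whether perfect protection is possible is PSPACE-complete. Kůr, Musil, and Řehák [13] give a heuristic for assigning memory in both models. John et al. [8] study patrols given by lifted Markov chains under other performance measures. Detection times against an Attacker who does not watch the patrol are studied in [10, 14]. We know of no earlier polynomial-memory guarantee, or exponential lower bound at constant relative error, for the model of [12].

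Several of our tools are borrowed. Using promised values as states goes back to repeated games [1], and a discretized form appears for patrolling in [4]. Independent sampling from a fractional solution is used for perpetual scheduling in [15]. Our skipping rule is a form of discrete subordination of a Markov chain [2]. The lower bound uses the textbook Hamiltonian path gadget [17] and expander replacement [16]. Combining codes with PCPs of proximity to make a sequence of configurations robust is an idea from work on reconfiguration problems [6, 9].

## 2 The Model

We recall the model of [12] and then introduce a convenient way of describing strategies.

### 2.1 Terrain model

A *patrolling graph* $G=(V,T,E,\mathit{tm},\alpha)$ is a strongly connected directed graph $(V,E)$ with $E\ne\emptyset$, a non-empty set of targets $T\subseteq V$, positive integer traversal times $\mathit{tm}(e)$, and positive costs $\alpha(\tau)$ for $\tau\in T$. We put $n=|V|$, $k=|T|$, and $\alpha_{\max}=\max_\tau\alpha(\tau)$. Paths may repeat vertices, and $\mathit{tm}$ is extended to paths additively. An *arrival* at a vertex is the completion of an edge leading to it.

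### 2.2 Defender and Attacker

A Defender's strategy maps each history, that is, each finite path, to a distribution on the next edge. A *regular* strategy is a Markov chain on pairs $(v,i)$ with $v\in V$ and $1\le i\le \operatorname{mem}(v)$, whose transitions follow edges of $G$. The indices $i$ are the *memory elements*.

An *observation* is a history together with the edge that the Defender is starting to traverse. An Attacker's strategy decides at each observation whether to wait or to attack a target, and it attacks at most once. Observations do not include memory elements.

### 2.3 Protection value

The *damage* of an attack on $\tau$ is $\alpha(\tau)$ times the time from the start of the observed edge to the next arrival at $\tau$. It is infinite if there is no such arrival, and it is zero if no attack occurs. The value $\mathrm{Val}(\gamma)$ of a Defender's strategy is the supremum of the expected damage over Attacker's strategies, minimized over the initial vertex (and memory element). Finally, $\mathrm{Val}=\inf_\gamma\mathrm{Val}(\gamma)$, which is positive and finite. This infimum is attained [12, Theorem 3.1].

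The *deadline* of $\tau$ is $d_\tau=\mathrm{Val}/\alpha(\tau)$. We fix a target $r$ of maximal cost and call it the *hub*. Thus $d_r\le d_\tau$ for all $\tau$.

A *plan* is a Markov chain with countably many states, each located at a vertex. In state $x$ it draws a *move* $(p,x')$, follows the path $p$ to the location of $x'$, and enters $x'$. Only moves of positive probability are considered. A move without edges is *idle*. We require that infinitely many edges are traversed almost surely.

A plan is *$c$-safe* if the following holds for every move, every occurrence of an edge in it, and every target $\tau$: given the move, the expected time from the start of that edge to the next arrival at $\tau$ is at most $c\,d_\tau$. We write $y_\tau(x)$ for the expected time from state $x$ to the next arrival at $\tau$. In a $c$-safe plan, $y_\tau(x)\le c\,d_\tau$.

**Lemma 2.1.**

1. *There is a $1$-safe plan whose states are histories and whose moves are single edges.*
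2. *Suppose that a $c$-safe plan has at most $M$ edge occurrences ending in each vertex, counted over all of its moves. Then some regular strategy $\sigma$ with $\operatorname{mem}\le M$ has $\mathrm{Val}(\sigma)\le c\,\mathrm{Val}$, even if the Attacker sees the memory.*

*Proof.* For (1), take an optimal strategy and its histories of positive probability. We adapt an argument from [12]. Suppose that an attack at some observation $o$ of positive probability has conditional expected damage greater than $\mathrm{Val}$. Let the Attacker use it. After every other history with as many edges as $o$, let the Attacker respond nearly optimally to the remaining strategy. This yields at least $\mathrm{Val}-\delta$ there, for any chosen $\delta>0$. For small $\delta$ the total exceeds $\mathrm{Val}$, a contradiction.

For (2), the memory elements at $v$ are the edge occurrences ending in $v$. The successive occurrences in a run form a Markov chain, which defines $\sigma$. Given all occurrences up to and including the one at which an attack starts, the expected damage is at most $c\,\mathrm{Val}$. ∎

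## 3 Finite-memory Defender's strategies

We first show that a Defender who forgets everything at each visit to the hub loses a factor of at most two. We then show that forgetting somewhat less often makes the loss arbitrarily small.

For a finite piece of a run, $t_\tau$ denotes the time until its first arrival at $\tau$. If the piece has no such arrival, it *misses* $\tau$, and $t_\tau$ is its whole duration.

### 3.1 Polynomial memory

**Theorem 3.1.** *Every patrolling graph has a regular strategy $\sigma$ with at most $6k^3|E|$ memory elements per vertex and $\mathrm{Val}(\sigma)\le 2\,\mathrm{Val}$.*

*Proof.* A *loop* is a path from $r$ to the next arrival at $r$. For a loop, put
$$f_\tau=d_\tau\cdot\mathbf 1[\text{the loop arrives at }\tau]-t_\tau .$$
We construct a random loop that needs little memory and has two properties:

- (a) from the start of any edge, given the memory, the expected time to the end of the loop is at most $d_r$;
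- (b) $\mathbb E f_\tau\ge0$ for all $\tau$.

Repeat this loop independently. From the beginning of a loop, the expected time to arrive at $\tau$ is $\mathbb E t_\tau/\mathbb P(\text{the loop arrives at }\tau)$, which is at most $d_\tau$ by (b). From any edge it is then at most $d_r+d_\tau\le2d_\tau$ by (a), so Lemma 2.1 applies.

**One weighted objective.** Fix a probability vector $w$ on $T$. Form the graph whose nodes are pairs $(v,S)$, where $S$ records the targets arrived at so far. Loops start in $(r,\emptyset)$, and nodes with $r\in S$ are terminal. An arc leaving $(u,S)$ along an edge $(u,v)$ has time $\mathit{tm}(u,v)$ and reward
$$g=-\mathit{tm}(u,v)\sum_{\tau\in T\setminus S}w_\tau+\begin{cases}w_vd_v&\text{if }v\in T\setminus S,\\0&\text{otherwise.}\end{cases}$$
The rewards along a loop sum to $w\cdot f$. Cycles of this graph have non-positive reward.

A *trip* from an arc $a$ is a distribution on paths that begin with $a$ and end in a terminal node. We require that, given any prefix of positive probability, the expected time from the start of its last arc to the end is at most $d_r$. Let $K_a\subset\mathbb R^2$ be the set of pairs (expected time, expected reward) of trips from $a$.

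Mixtures of trips are trips, so $K_a$ is convex. By Markov's inequality applied repeatedly, a trip has more than $j\lceil2d_r\rceil$ arcs with probability at most $2^{-j}$. Hence the trips form a compact set on which time and reward are continuous, and $K_a$ is compact. When $K_a\neq\emptyset$, let $R_a$ be the largest reward in $K_a$.

We claim that $R_a\ge0$ for some arc leaving $(r,\emptyset)$. Consider the $1$-safe plan of Lemma 2.1, a state $x$ located at $r$, and the state $x'$ after the next loop. Then
$$y_\tau(x)=\mathbb Et_\tau+\mathbb E\big[\mathbf 1_{\text{miss}}\,y_\tau(x')\big]\ \ge\ \mathbb Ey_\tau(x')-\mathbb Ef_\tau ,$$
because $y_\tau(x')\le d_\tau$. Choosing $x$ to nearly minimize $w\cdot y(x)$ among the states at $r$ gives $\mathbb E[w\cdot f]\ge-\delta$ for any $\delta>0$. This loop is a mixture of trips, and there are finitely many arcs. The claim follows.

**The shape of a best trip.** Suppose that the head of $a$ is not terminal. Let $Z_a$ be the convex hull of the sets $K_{a'}$ over the arcs $a'$ leaving that head. Then
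$$K_a=\big((\mathit{tm}(a),g(a))+Z_a\big)\cap\{\text{time}\le d_r\}.\tag{1}$$

Every extreme point of $K_a$ with time less than $d_r$ is realized by a single path. Indeed, the time constraint in (1) is slack at such a point, so it is the translate of an extreme point of $Z_a$. That is an extreme point of some $K_{a'}$, with time smaller by at least $1$, and induction applies.

Now take a point of $K_a$ with reward $R_a$. It is the translate of a point of $Z_a$ that has the largest reward for its time. That point lies on the boundary of the planar set $Z_a$, so it is a convex combination of at most two extreme points. Its time is less than $d_r$, so at most one of the two has time $d_r$. We obtain an arc $a'$, paths $p_1,p_2$ to terminal nodes with time at most $d_r$, and probabilities $q_0+q_1+q_2=1$ such that
$$\mathit{tm}(a)+q_0d_r+q_1\mathit{tm}(p_1)+q_2\mathit{tm}(p_2)\le d_r,\tag{2}$$
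$$R_a\le g(a)+q_0R_{a'}+q_1g(p_1)+q_2g(p_2).\tag{3}$$
Options of probability zero are omitted. Deleting cycles from $p_1$ and $p_2$ preserves both inequalities.

A *caterpillar* is a random loop of the following form. It has an initial *spine arc* leaving $(r,\emptyset)$. Each spine arc $a$ either is terminal with $\mathit{tm}(a)\le d_r$, or has fixed options satisfying (2). In the latter case, the loop continues with the spine arc $a'$ with probability $q_0$, and finishes along the cycle-free path $p_i$, of time at most $d_r$, with probability $q_i$.

Inequality (2) gives property (a) and $q_0\le1-1/d_r$. Iterating (3) from an initial arc with $R_a\ge0$ gives a caterpillar with $\mathbb E[w\cdot f]\ge0$.

**All targets at once.** Caterpillars have finitely many shapes. For each shape, the admissible probabilities form a compact set on which $\mathbb Ef$ is continuous. The convex hull of the vectors $\mathbb Ef$ is therefore compact. For every $w$ it contains a vector whose inner product with $w$ is non-negative. By separation, it contains a coordinatewise non-negative vector. By Carathéodory's theorem, a mixture of at most $k+1$ caterpillars satisfies (b). It also satisfies (a).

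Along any path, $S$ takes at most $k$ non-terminal values. So a caterpillar has at most $k|E|$ distinct spine arcs, and each finishing path arrives at a given vertex of $G$ at most $k$ times. Take the spine arcs and finishing paths as moves. At most $(k+1)\,k|E|\,(2k+1)\le6k^3|E|$ edge occurrences end in any vertex. ∎

### 3.2 Frequent restarts

For the rest of Section 3, we rescale time so that $d_r=1$. We fix a small $\delta>0$ and put
$$D=2\delta^{-2/\delta}.$$
All constants hidden in $O(\delta)$ are absolute.

We want the patrol to restart from a fixed state every $D$ time units on average. The difficulty lies with targets whose deadlines are comparable to the time between restarts, and such targets may exist at every scale. We therefore spread the disruption over many scales.

**Lemma 3.2.** *There is a $(1+O(\delta))$-safe plan whose moves are single edges or idle, and which has a state $\star$ at $r$ with the following properties. It is entered only by idle moves. Consecutive entries are at least one time unit apart. From every state, and from the start of every move given that move, the expected time to the next entry is at most $D$.*

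*Proof.* Take the $1$-safe plan of Lemma 2.1, starting from a history $h_0$ that ends in $r$. Divide the run into *rounds*. A round ends with the first arrival at $r$ that comes at least one time unit after its beginning.

From the start of any edge, the expected time to the end of the round is at most $2$. To see this, consider the first edge, from the current one on, that ends at least one unit after the beginning of the round. It starts within one unit from now, and from its start $r$ is reached in expected time at most $1$.

Let $P$ be the transition matrix between the histories at consecutive round boundaries. Fix an integer $N\ge\max_\tau d_\tau^2$, and let $\mu$ be the average of the distributions $P^i(h_0,\cdot)$ for $0\le i<N$. Let $\Pi$ be the matrix all of whose rows equal $\mu$.

**The new plan.** Put $\rho=1-\delta^{2/\delta}$ and
$$F(s)=\sum_{j\ge1}f_js^j=1-(1-\rho s)^{1-\delta},\qquad\lambda=1-F(1).$$
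Then $f_j\ge0$, $f_1\ge1-2\delta$, and $\lambda\ge\delta^{2/\delta}$.

Inside a round, the new plan behaves like the old one. When a round ends at $h$, it makes an idle move. With probability $f_j$, it skips $j-1$ rounds: the next round begins at a history drawn from $P^{j-1}(h,\cdot)$. With probability $\lambda$, it enters $\star$, and the next round begins at a history drawn from $\mu$. Formally, each boundary history has one copy for ending a round and one for beginning a round.

The expected time to enter $\star$ is at most $2/\lambda\le D$. The matrix of the jump between rounds is
$$Q=\sum_{j\ge1}f_jP^{j-1}+\lambda\Pi,\qquad\text{so}\qquad PQ=F(P)+\lambda\Pi .$$
It remains to prove safety. Fix a target $\tau$ and write $d=d_\tau\ge1$.

**An auxiliary series.** There is a power series $B$ with $B(0)=0$ such that both $B$ and $\Gamma=1-(1-F)(1-B)$ have non-negative coefficients, and
$$B(1)\le1,\qquad B'(1)\le\delta d,\qquad\Gamma'(0)\ge1-2\delta/d.\tag{4}$$

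If $d\le\delta/(1-\rho)$, put $q=1-1/d$ and $B(s)=1-(1-qs)^\delta$. Then $B'(1)=\delta qd^{1-\delta}\le\delta d$, and
$$1-\Gamma'(0)=(1-\delta)(1-\rho)+\delta/d\le2\delta/d.$$
The higher coefficients of $\Gamma$ are non-negative because
$$\Gamma''(s)=\delta(1-\delta)(\rho-q)^2(1-\rho s)^{-1-\delta}(1-qs)^{\delta-2}.$$

If $d>\delta/(1-\rho)$, put $B(s)=1-(1-s)(1-\rho s)^{\delta-1}$. The coefficients of $(1-\rho s)^{\delta-1}$ decrease, so those of $B$ are non-negative. Moreover, $\Gamma(s)=s$, $B(1)=1$, and $B'(1)=\delta^2/(1-\rho)\le\delta d$.

**A potential.** The following functions are defined on boundary histories and refer to the old plan. Let $y=y_\tau$ and $z=d-y\in[0,d]$. Let $m$ be the expectation of $t_\tau$ in the next round. Let $M\le P$ be the part of $P$ contributed by rounds that miss $\tau$. Then
$$y=m+My,\qquad M\mathbf 1\le m\le2.$$
In particular $y\le2+Py$, so $P^jz\le z+2j$. Define
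$$\phi=y+B(P)z+2\delta d=(1+2\delta)d-(I-B(P))z,$$
and write $b=B(1)$. Since $B(P)z\le bz+2B'(1)$,
$$y+2\delta d\ \le\ \phi\ \le\ (1-b)y+bd+4\delta d.\tag{5}$$
The left inequality gives $Q\phi\ge f_1y+2\delta d\ge y$. Hence
$$\begin{aligned}
\phi-m-MQ\phi&=(I-PQ)\phi-y+My+(P-M)Q\phi\\
&\ge(I-PQ)\phi+(I-P)z\\
&=(\Gamma(P)-P)z+\lambda\Pi(I-B(P))z .
\end{aligned}$$
The first term is at least $-(1-\Gamma'(0))d\ge-2\delta$. For the second, telescoping gives $|\mu z-\mu P^jz|\le jd/N$. As $b\le1$ and $z\ge0$, that term is at least $-B'(1)d/N\ge-\delta$. So $\phi\ge m+MQ\phi-3\delta$.

Put $\psi=(\phi+3\delta)/(1-3\delta)$. Using $M\mathbf 1\le m$, we get $\psi\ge m+MQ\psi$. In the new plan, the expected time from the beginning of a round to an arrival at $\tau$ is $\sum_{j\ge0}(MQ)^jm$, which is therefore at most $\psi$. By (5) and $f_1\ge1-2\delta$,
$$Q\psi\le(1-b)y+bd+O(\delta)d .$$

Finally, condition on an edge inside a round. Let $t_\tau$ and "miss" refer to the rest of this round, and let $h'$ be the history at its end. Safety of the old plan gives $\mathbb Et_\tau+\mathbb E[\mathbf 1_{\text{miss}}\,y(h')]\le d$, and we know that $\mathbb Et_\tau\le2$. In the new plan, the expected time to arrive at $\tau$ is at most
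$$\mathbb Et_\tau+\mathbb E\big[\mathbf 1_{\text{miss}}\,Q\psi(h')\big]\le(1-b)d+b(2+d)+O(\delta)d .$$
This is $(1+O(\delta))d$, because $b\le B'(1)\le\delta d$. ∎

### 3.3 Near-optimal protection

**Theorem 3.3.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $G$ be a patrolling graph in which $\kappa$ targets have cost at least $\alpha_{\max}/C$. Then $G$ has a regular strategy $\sigma$ with at most $C^\kappa n^3$ memory elements per vertex and $\mathrm{Val}(\sigma)\le(1+\varepsilon)\mathrm{Val}$.*

*Proof.* We compress the plan of Lemma 3.2, called the old plan below. A target is *expensive* if $d_\tau\le D/\delta$, and *cheap* otherwise. We will choose $C\ge D/\delta$, so it suffices to prove the bound with $\kappa\ge1$ denoting the number of expensive targets.

The *goals* are the expensive targets and $\star$. We treat entries to $\star$ as arrivals, put $d_\star=D$, and define $y_\star$ and $t_\star$ accordingly. For small $\delta$, all goals $i$ and states $x$ satisfy $y_i(x)\le2D/\delta$.

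**Blocks and segments.** A *block* runs the plan from a state until it enters $\star$ or at least $\delta$ time has elapsed. We regard a block as a single move $(p,x')$. There are two kinds:

- A block ending in $\star$ consists of an *initial part* shorter than $\delta$.
- Any other block lasts at least $\delta$. It consists of an initial part shorter than $\delta$ and a *final edge* $e$, where $(e,x')$ is a move of the old plan.

For a block ending in $x'$ and a goal $i$, let
$$Y_i=t_i+\mathbf 1[\text{the block misses }i]\,y_i(x').$$
For the random block from $x$ we have $\mathbb EY_i=y_i(x)$.

A *cycle* is the run between consecutive entries to $\star$. From any state, the expected number of blocks left in the cycle is at most $D/\delta+1$. Put $H=\lceil(D/\delta+1)/\delta\rceil$. Choose $J$ uniformly from $\{1,\dots,H\}$, independently of the run. Cut the cycle into *segments* after its blocks number $J,J+H,J+2H,\dots$

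Let $\ell\ge1$ be the expected duration of a cycle. Let $\pi_\tau$ be the probability that a cycle arrives at $\tau$, and $q_\tau$ the probability that its *last segment* does. Given that a cycle arrives at $\tau$, a cut separates the first block doing so from the last block with probability at most $(D/\delta+1)/H\le\delta$. Thus $q_\tau\ge(1-\delta)\pi_\tau$.

By Wald's identity, $\ell/\pi_\tau$ is the expected time from $\star$ to the end of the first cycle that arrives at $\tau$. This is at most $y_\tau(\star)+D$. Consequently,
$$\ell/q_\tau\le(1+O(\delta))d_\tau\qquad\text{for every cheap }\tau.\tag{6}$$
We count only last segments because a cycle has exactly one of them. This lets us preserve (6) without remembering which cheap targets have been visited.

**Classes.** The state $\star$ forms its own *class*. Two other states are in the same class if they have the same location and their values $y_i$, rounded up to multiples of $\delta^2$, agree for all goals $i$. The number of classes is
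$$A\le1+n\,(2D/\delta^3+2)^{\kappa+1}.$$
Let $\nu(x)$ be the expected number of segments of a cycle that start at $x$, and put $\nu(c)=\sum_{x\in c}\nu(x)$. These numbers are finite. Discard the classes with $\nu(c)=0$. A *random segment of class $c$* starts at $x\in c$ with probability $\nu(x)/\nu(c)$.

**Small trees.** The mean of a bounded random vector lies in the convex hull of its values. By Carathéodory's theorem, the support of the block distribution at $x$ therefore carries a distribution on at most $\kappa+2$ blocks with $\mathbb EY_i=y_i(x)$ for all goals $i$. Call such a distribution *small*.

The block distribution at $x$ is a mixture of small ones. Indeed, subtract the largest multiple of a small distribution that leaves a non-negative remainder. The normalized remainder, if non-zero, has the same mean and a strictly smaller support. Repeat, transfinitely if necessary. As the support is countable, the process ends after countably many steps.

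For each class $c$, build a random tree whose nodes are labeled by states. Label the root by $x\in c$ with probability $\nu(x)/\nu(c)$. At each node, independently draw a small distribution from the mixture for its label, and create one child for each block in its support. Stop at children labeled $\star$, and at depth $H$; for the class $\star$, use a random depth $J$ instead. Drawing the tree and then running through it produces exactly a random segment of class $c$.

Associate with a tree the following at most $A+k+1$ numbers:

- the probability of ending in each class;
- the expected duration;
- for each target $\tau$, the probability of arriving at $\tau$ and ending in $\star$.

By Carathéodory's theorem again, some distribution on at most $A+k+2$ trees gives these numbers the same means.

The states of the new plan are the classes and the inner nodes of the selected trees. From a class, an idle move leads to the root of a tree drawn from this distribution. The plan runs through the tree, and each leaf is replaced by the class of its label.

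**Goals.** Fix a goal $i$. Let $\Phi=y_i(x)$ at an inner node labeled $x$. At the class $\star$, let $\Phi=y_i(\star)$. At any other class, let $\Phi$ be the common rounded value of $y_i$.

Moving from a class to a root does not increase $\Phi$. Replacing a leaf by its class adds at most $\delta^2$, and adds nothing unless the preceding block lasted at least $\delta$. So every state $s$ of the new plan, with random successor $s'$, satisfies
$$\Phi(s)\ge(1-\delta)\,\mathbb Et_i+\mathbb E\big[\mathbf 1_{\text{miss}}\,\Phi(s')\big].$$
The expected time spent before reaching $i$ from $s$ is therefore at most $\Phi(s)/(1-\delta)$. In particular, $\star$ is reached almost surely, since every block not ending in $\star$ lasts at least $\delta$.

Condition on a block and consider any edge in it. If the block ends in $\star$, the expected time to reach $i$ is at most $\delta+y_i(\star)/(1-\delta)$. Otherwise, let $(e,x')$ be its final move in the old plan. The expected time is then at most
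$$\delta+\mathit{tm}(e)+\mathbf 1[e\text{ misses }i]\,\frac{y_i(x')+\delta^2}{1-\delta}.$$
By Lemma 3.2, both bounds are at most $(1+O(\delta))d_i$.

**Cheap targets.** Let $R(c,c')$ be the probability that a segment of class $c$ ends in class $c'\ne\star$, and let $R(c,\star)=0$. This matrix is the same in both plans. In both, the expected numbers of segments per cycle starting in each class solve
$$\nu=\mathbf 1_\star+\nu R.$$
The new plan reaches $\star$ almost surely from every class, so $I-R$ is invertible and the two solutions coincide. The numbers $\ell$ and $q_\tau$ are $\nu$-weighted sums of the preserved means, so they are unchanged. In particular $\ell\ge1$, and the new plan runs for an infinite time.

From any edge, the new plan reaches $\star$ in expected time at most $(1+O(\delta))D$. It then reaches $\tau$ in expected time at most $\ell/q_\tau$. For cheap $\tau$ we have $D<\delta d_\tau$, so (6) bounds the total by $(1+O(\delta))d_\tau$. The new plan is thus $(1+O(\delta))$-safe.

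**Counting.** Split the initial part of each block at its first arrivals at targets. In each of the at most $k+1$ pieces, delete the subpaths between repeated arrivals at the same vertex. This preserves the set of targets reached, and increases neither the duration nor any $t_i$ or $t_\tau$. All the bounds above remain valid.

Each block now arrives at a given vertex at most $k+2$ times. The number of edge occurrences ending in a vertex is at most
$$(k+2)\,A\,(A+k+2)\,(\kappa+2)^{H+1}\le C^\kappa n^3$$
for some $C\ge D/\delta$ depending only on $\delta$. Take $\delta$ to be a small constant multiple of $\min(\varepsilon,1)$ and apply Lemma 2.1. ∎

The constant is large: the proof gives $\log\log C=O(\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon\to0$. However, $\kappa$ can stay bounded while the number of targets grows. For example, suppose that the $i$-th largest cost is at most $a\,i^{-s}\alpha_{\max}$ for fixed $a,s>0$. Then $\kappa\le(aC)^{1/s}$, so $O(n^3)$ elements per vertex suffice for every fixed $\varepsilon$.

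## 4 Memory Lower Bound

We construct graphs on which every nearly optimal regular strategy must run an $m$-bit counter. The first lemma lets us argue about rare histories even when the memory is hidden.

**Lemma 4.1.** *Let $\sigma$ be regular and $\mathrm{Val}(\sigma)<c$. There is a distribution on the memory elements of some vertex such that, when $\sigma$ is started from it, every attack at an observation of positive probability has conditional expected damage at most $c$.*

*Proof.* Start $\sigma$ from its best initial state. Call an observation *bad* if some attack there has conditional expected damage greater than $c$. The Attacker can attack at the first bad observation, so with positive probability none ever occurs. By Lévy's zero–one law, there are histories $h_i$ given which the probability of any bad observation tends to zero. Pass to a subsequence in which the $h_i$ end in the same vertex and the conditional distributions $\mu_i$ of the memory element converge to some $\mu$.

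Let $o$ have positive probability from $\mu$. For large $i$, its probability from $\mu_i$ is bounded away from zero, so the continuation of $h_i$ by $o$ is not bad. For the damage $\mathcal D$ of any attack at $o$, this gives
$$\sum_s\mu_i(s)\,\mathbb E_s[\mathbf 1_o\mathcal D]\le c\sum_s\mu_i(s)\,\mathbb P_s(o).$$
Drop the terms with $\mu(s)=0$ on the left and pass to the limit. ∎

### 4.1 A robust counter

We use three published results.

1. **Codes [18].** There is $\zeta>0$ such that, for infinitely many $m$, there is a systematic code $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^L$ with $L=O(m)$, distance at least $\zeta L$, and encoding circuits of size $O(m)$.
2. **PCPs of proximity [3, 5].** For every $\eta'>0$ there are $q$ and $\beta_0>0$ with the following property. For every Boolean circuit of size $s$, there is a system of $s(\log s)^{O(1)}$ Boolean constraints, each on at most $q$ of the inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input differs from every accepted one in more than an $\eta'$ fraction of positions, all its extensions violate at least a $\beta_0$ fraction of the constraints.
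3. **Expanders, as used in [16].** There are bounded-degree graphs of every size in which each set $S$ of at most half the vertices has at least $|S|$ edges leaving it.

Identify $\{0,1\}^m$ with the integers modulo $2^m$. Take two *banks*, numbered $0$ and $1$, each consisting of $L$ grids of $7\times7$ *cells*. In a grid, a *$0$-line* is a horizontal line and a *$1$-line* is a vertical line.

A *configuration of value $c$*, where $j=c\bmod2$, is a set of cells that consists, for each $i\le L$, of

- four $\mathrm{Enc}(c+1)_i$-lines in the $i$-th grid of bank $j$, and
- one $\mathrm{Enc}(c)_i$-line in the $i$-th grid of bank $1-j$.

We will replace every cell by $Q$ copies, with a configuration containing all copies of its cells. Each bank then has $Z=49LQ$ cells. If $X$ has value $c$ and $X'$ has value $c'\ne c+1$, then
$$X\cap X'\text{ contains at least }\zeta Z/49\text{ cells of bank }c\bmod2.\tag{7}$$
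Indeed, if the parities agree, both sets occupy more than half of every grid of this bank. Otherwise, their lines cross in every grid $i$ with $\mathrm{Enc}(c+1)_i\ne\mathrm{Enc}(c')_i$.

**Lemma 4.2.** *For every $\eta>0$ there are $\beta>0$ and $C_1$ such that, for each $m$ as above, there are $Q$ with $Z\le m(\log m)^{O(1)}$ and a CNF formula with the following properties.*

1. *It has a designated variable for every cell and at most $C_1Z$ literal occurrences. Each variable occurs in at most $C_1$ clauses.*
2. *The indicator vector of every configuration extends to a satisfying assignment.*
3. *Every assignment violating at most $\beta Z$ clauses agrees with some configuration on all but $\eta Z$ cells.*

*Proof.* Before copying, configurations are recognized by a circuit of size $O(m)$. It reads $c$ from the systematic part of the code and checks all grids. Apply the PCP of proximity with $\eta'=\eta/4$. By repeating constraints, assume that their number $M$ is at least $98L$. Write each constraint as at most $2^q$ clauses. Put $Q=\lceil M/(98L)\rceil$, so that $Z\le M\le2Z$.

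Replace each variable by a cloud with one copy for each of its occurrences. For an input variable, add $Q$ designated copies to the cloud. Place an expander on each cloud, and add two clauses expressing equality along each of its edges. This gives (1) and (2).

Suppose that an assignment violates at most $\beta Z$ clauses, where $\beta=\min(\beta_0,\eta)/2$. The number of copies that disagree with the majority of their cloud is at most the number of violated equality clauses. The majority assignment therefore violates at most $\beta Z<\beta_0M$ constraints. So it agrees with a configuration on all but $\eta Z/2$ of the $2Z$ cells. At most $\eta Z/2$ further designated variables disagree with their majority, which gives (3). ∎

### 4.2 The patrolling graph

**Theorem 4.3.** *There is an absolute constant $\varepsilon_0>0$ such that, for infinitely many $n$, some directed patrolling graph with $n$ vertices has the following property. Every regular strategy $\sigma$ with $\mathrm{Val}(\sigma)\le(1+\varepsilon_0)\mathrm{Val}$ has at least $2^{n/(\log n)^{O(1)}}$ memory elements at some vertex. All vertices but one are targets, all costs are within a factor $2$ of each other, and all traversal times are $O(n)$.*

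*Proof.* We choose constants in this order: a small $\eta$, depending only on $\zeta$; the constants of Lemma 4.2; a large integer $K$; and a small $\xi\le\eta$ with $1/\xi$ an integer. Put $\varepsilon_0=\xi^2/2$. The constants in $O(\cdot)$ below do not depend on these choices.

**Rows.** The graph has a *center* and a *side vertex* for every clause and every cell. Each variable has a *link* to every clause containing it, labeled by the truth value that satisfies the clause. A designated variable also has a link to its cell, labeled false.

A variable with $s$ links gets a *row*
$$u_0,v_0,w_0,\ u_1,v_1,w_1,\ \dots,\ u_s,v_s,w_s .$$
Consecutive vertices are joined in both directions by edges of time $K$. Both ends are joined to the center in both directions. The $i$-th link, with side vertex $z$, adds a *detour*. The detour is $w_{i-1}\to z\to u_i$ if the link is labeled true, and $u_i\to z\to w_{i-1}$ if it is labeled false.

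Edges leaving a row take time $1$, and edges entering a row take time $K-1$. There is one exception. For the variables of cells in bank $0$, the edge from the center to $w_s$ takes one extra unit, called a *toll*. A path from the center to the center thus takes $K$ times its number of arrivals at row vertices, plus its tolls.

Call a row *clean* for such a path if each of its vertices is visited exactly once, and *dirty* otherwise. In a clean row, each triple $u_i,v_i,w_i$ is traversed either rightwards or leftwards, because $v_i$ has no other neighbors.

We claim that all triples have the same direction. Suppose that link $i$ is labeled true.

- If triple $i-1$ goes leftwards, then $w_{i-1}$ must be entered from $u_i$. So triple $i$ goes leftwards.
- If triple $i$ goes leftwards, then $u_i$ must be left for $w_{i-1}$. So triple $i-1$ goes leftwards.

In the leftward case, neither edge of this detour is used. Links labeled false are symmetric.

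Assign true to the variables of clean rightward rows, and false to all others. A clean row then uses only detours labeled by its value. A clean leftward row of bank $0$ pays its toll.

**Gates and costs.** Let $W$ be the number of row vertices, so that $Z\le W\le6(C_1+2)Z$. Put
$$A_j=KW+\tfrac37(j+1)Z\quad(j=0,1),\qquad B=A_1+2,\qquad N=B/\xi .$$
Add a vertex $r$ and two *gates* $g_0,g_1$. The edge $r\to g_j$ takes time $N-A_j-2$. The edges from the gates to the center, and from the center to $r$, take time $1$. The center is the only non-target, and the costs are as follows.

| Target $\tau$ | $1/\alpha(\tau)$ |
|---|---|
| $r$ | $N$ |
| row vertices and clauses | $N+B$ |
| cells | $\frac{11}7N+B$ |
| gates | $2N$ |

The graph has $n\le m(\log m)^{O(1)}$ vertices, and the claims about costs and times hold. In this proof, a *round* is a path from $r$ to the next arrival at $r$. Its *active part* runs from its first to its last visit to the center.

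**The value is at most $1$.** The Defender keeps a counter $c$ and increments it after each round. In a round with $j=c\bmod2$, it passes through $g_j$ and draws a configuration $X$ of value $c$. In each grid of bank $j$, the four lines are chosen uniformly. In each grid of bank $1-j$, the single line is chosen uniformly among the three parallel lines not chosen in the preceding round. (In the first round, it is chosen among all seven.)

The Defender extends $X$ to a satisfying assignment. It traverses each row once in the corresponding direction and takes all available detours. The active part lasts $A_j$, so the round lasts $N$. It visits all row vertices, all clauses, and exactly the cells outside $X$.

Consider a cell of bank $j$ at the beginning of a round, given the entire past. If the round has parity $j$, the cell is missed with probability $4/7$, and in that case it is visited in the next round. The expected number of rounds needed is $11/7$. If the round has the other parity, the expected number is at most $1+\frac13\cdot\frac{11}7<\frac{11}7$.

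An attack started later in a round adds at most $B$ to the bound for the beginning of the next round. The vertex $r$ is visited with period $N$, and each gate with period $2N$. Hence $\mathrm{Val}\le1$.

**Rounds encode configurations.** Let $\sigma$ be as in the theorem. Start it from the distribution given by Lemma 4.1 with $c=1+\xi^2$. A *$j$-start* is an observation of positive probability whose last edge is $r\to g_j$. Condition on a $j$-start.

Let $T_\tau$ be the number of rounds up to and including the first that visits $\tau$, counting the current one. Every round begins with an edge of time at least $(1-\xi)N$. Therefore
$$\mathbb ET_\tau\le\begin{cases}1+O(\xi)&\text{for row vertices and clauses,}\\ 11/7+O(\xi)&\text{for cells,}\\ 2+O(\xi)&\text{for gates.}\end{cases}\tag{8}$$
In particular, each row vertex and each clause is missed with probability $O(\xi)$. Also, the next round uses $g_{1-j}$ with probability $1-O(\xi)$.

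In the current round, let $a$ be the number of missed row vertices, $b$ the number of repeated arrivals at row vertices, and $t$ the number of tolls. The active part lasts $K(W-a+b)+t$. The attack on $r$ bounds its expectation by $A_j+\xi B$. Since $\mathbb Ea=O(\xi W)$ and $B=O(KW)$,
$$K\,\mathbb Eb+\mathbb Et\le\tfrac37(j+1)Z+O(\xi KW).\tag{9}$$

There are at most $a+b$ dirty rows, and $\mathbb E[a+b]\le Z/K+O(\xi W)$. A clause entered from a clean row is satisfied. So the number of violated clauses is at most the number of missed clauses plus $C_1(a+b)$.

Call a round *proper* if it has at most $\eta Z$ dirty rows and at most $\beta Z$ violated clauses. Choose $K$ large and then $\xi$ small. By Markov's inequality, we can ensure that the round is proper with probability at least $1-\eta$. We can also ensure that the error term in (9) is at most $\eta Z$.

For every proper round, fix a configuration $X$ given by Lemma 4.2(3), and call its value the *value of the round*. With at most $2\eta Z$ exceptions, the round misses all cells of $X$ and pays a toll for every cell of bank $0$ outside $X$. A round of even value thus pays at least $(3/7-2\eta)Z$ tolls, and a round of odd value pays at least $(6/7-2\eta)Z$. By (9),
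$$\text{at a $0$-start, the round has an even value with probability }1-O(\eta).\tag{10}$$

**The values count upwards.** Condition on a $0$-start, and number the rounds from $1$. The bounds above hold at every start, so by averaging they also hold for rounds $2$ and $3$.

Let $s\in\{1,2\}$, and suppose that round $s$ has a value of parity $i$ with probability $1-O(\eta)$. Let $p$ be the probability that it has such a value $c$ and that round $s+1$ has a value other than $c+1$. Counting from round $s$,
$$T_\tau\ge1+\mathbf 1[\text{round $s$ misses }\tau]+\mathbf 1[\text{rounds $s$ and $s+1$ miss }\tau].$$
Average this over the cells of bank $i$, and use (7) and (8):
$$\tfrac{11}7+O(\xi)\ \ge\ 1+\tfrac47-O(\eta)+p\,(\zeta/49-4\eta).$$
For small $\eta$, this gives $p=O(\eta)$. Hence, with probability $1-O(\eta)$, round $s+1$ has the value following that of round $s$.

Apply this with $s=1$, using (10), and then with $s=2$. With probability $1-O(\eta)$, rounds $1$ and $3$ have values $c$ and $c+2$ for some $c$, and round $3$ uses $g_0$.

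Say that a $0$-start *predicts* $c$ if its round has value $c$ with conditional probability greater than $1/2$. The value of round $1$ is determined by the observation that starts round $3$. By Markov's inequality, for small $\eta$ the following event has probability at least $3/4$: round $1$ has some value $c$, and round $3$ begins with a $0$-start predicting $c+2$.

A $0$-start exists because $g_0$ is a target. So some value is predicted. Moreover, if a $0$-start predicts $c$, the event above intersects the event that its round has value $c$. Then another $0$-start predicts $c+2$. It follows that at least $2^{m-1}$ different values are predicted.

Given a $0$-start, the law of the round is a mixture of its laws from the memory elements at $g_0$. For each predicted $c$, some element therefore produces the value $c$ with probability greater than $1/2$. No element does so for two values. Thus $\operatorname{mem}(g_0)\ge2^{m-1}\ge2^{n/(\log n)^{O(1)}}$. ∎

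## 5 Conclusion

Polynomial memory always gives protection within a factor $2$ of the optimum. Below some factor $1+\varepsilon_0$, nearly exponential memory can be necessary. For fixed $\varepsilon$, superpolynomial memory is needed only when many targets have costs comparable to the largest one.

We have not determined the best factor achievable with polynomial memory; our results place it between $1+\varepsilon_0$ and $2$. It is also open whether the lower bound holds for graphs with symmetric edges and times, and whether the dependence on $\varepsilon$ in Theorem 3.3 can be reduced substantially.

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

[2] A. Bendikov and L. Saloff-Coste. Random walks on groups and discrete subordination. *Mathematische Nachrichten* 285, 2012.

[3] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing* 38, 2008.

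[4] T. Brázdil, P. Hliněný, A. Kučera, V. Řehák, and M. Abaffy. Strategy synthesis in adversarial patrolling games. arXiv:1507.03407, 2015.

[5] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM* 54, 2007.

[6] S. Hirahara and N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. *STOC*, 2024.

[7] H.-M. Ho and J. Ouaknine. The cyclic-routing UAV problem is PSPACE-complete. *FoSSaCS*, 2015.

[8] Y. John, G. Diaz-Garcia, J. R. Marden, and F. Bullo. Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903, 2026.

[9] Karthik C. S. and P. Manurangsi. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. Preprint, 2023.

[10] D. Kempe, L. J. Schulman, and O. Tamuz. Quasi-regular sequences and optimal schedules for security games. *SODA*, 2018.

[11] D. Klaška, A. Kučera, V. Musil, and V. Řehák. Regstar: Efficient strategy synthesis for adversarial patrolling games. *UAI*, 2021.

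[12] D. Klaška, A. Kučera, V. Musil, and V. Řehák. Minimizing expected intrusion detection time in adversarial patrolling. *AAMAS*, 2022. Full version: arXiv:2202.01095.

[13] V. Kůr, V. Musil, and V. Řehák. Memory assignment for finite-memory strategies in adversarial patrolling games. *ICAPS*, 2026. arXiv:2505.14137.

[14] E. Mellor, K. Glazebrook, K. Lin, and R. Shone. Robust patrol in a dispersed environment. arXiv:2608.10935, 2026.

[15] M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. arXiv:2602.11826, 2026.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43, 1991.

[17] M. Sipser. *Introduction to the Theory of Computation*, 3rd edition. Cengage Learning, 2013.

[18] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory* 42, 1996.
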